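# UNIVERSAL PIECEWISE LINEAR REGRESSION WITH BOUNDED OUTPUT ENERGY: A SHARP LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential $p$-th order piecewise linear regression of bounded individual sequences under squared loss, with $J$ fixed regions, a known horizon $n$, and outcomes bounded by $A_x$. For fixed $p$ and $J$, we find the min-max regret up to $O(\ln\ln n)$ in two settings that allow arbitrarily large weights. With one region and observations ending in $p-1$ zeros, the regret against all linear filters is $A_x^2(p+2\lceil p/2\rceil)\ln n$. With concentric regions, arbitrary bounded observations, and filters limited only in output energy, it is $A_x^2(\max\{Jp,p+2\}+2\lfloor (p-1)/2\rfloor)\ln n$. The terms beyond the familiar $A_x^2Jp\ln n$ come from notch filters whose gain and frequencies are revealed by adaptively chosen observations. The matching upper bound counts the facets of a cyclic polytope.

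***Index Terms*—** Regression, piecewise linear, individual sequences, minimax regret, Toeplitz matrices, cyclic polytopes

## 1. INTRODUCTION

Let $x^n$ and $y^n$ be real sequences with $|x[t]|\le A_x$ and $|y[t]|\le A_y$, and set $y[t]=0$ outside $1\le t\le n$. The cube $[-A_y,A_y]^p$ is partitioned into Borel regions $\mathcal R_1,\dots,\mathcal R_J$. The state is $s[t]=j$ when the window $\underline y[t]=[y[t],\dots,y[t-p+1]]^{\mathrm T}$ lies in $\mathcal R_j$. A sequential regressor knows $n$, the bounds and the partition, and forms $\tilde x[t]$ from $y^t$ and $x^{t-1}$. Its regret against filters from a set $\mathcal W\subseteq\mathbb R^p$ is

$$
\sum_{t=1}^n(x[t]-\tilde x[t])^2-\inf_{w_1,\dots,w_J\in\mathcal W}\sum_{t=1}^n\big(x[t]-w_{s[t]}^{\mathrm T}\underline y[t]\big)^2. \tag{1}
$$

For $\mathcal W=\mathbb R^p$ and concentric regions, Zeitler, Singer and Kozat [1] proved a lower bound with leading term $(1-\epsilon)A_x^2Jp\ln(n/J)$. The upper bound they compare it with [2], like those for linear regression [3, 4], charges the batch regressor for the norm of its weights. This charge can be removed when the observations are known in advance [5, 6]. Gaillard et al. [6] obtained the leading term $A_x^2p\ln n$ in that case and asked about sequentially revealed observations. Chen, Qian, Rakhlin and Zhivotovskiy [7] showed that, for arbitrary observation vectors, the regret is $\Theta(\ln n)$ in dimension one and linear in all higher dimensions. Their sublinear bounds in higher dimensions need a stochastic smoothness assumption.

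We show that windows of a single signal allow logarithmic regret in every dimension, provided the filters have bounded output energy. This condition is automatic for the least squares filter when $J=1$ and the signal ends in $p-1$ zeros. We determine the leading constant for one region, for concentric regions and for sectors. In all three cases it exceeds the number of weights when $p\ge3$.

Throughout, $m=\lfloor(p-1)/2\rfloor$, so that $m+1=\lceil p/2\rceil$, and $\|\cdot\|$ is the Euclidean norm. Asymptotic statements hold for fixed $p$ and a fixed partition, on which the constants $c>0$ and $O(\cdot)$ may depend. In proofs we rescale to $A_x=A_y=1$.

## 2. ADMISSIBLE FILTERS AND UPPER BOUND ON THE REGRET

The autocorrelation matrix of $y^n$ is the Toeplitz matrix

$$
T=\sum_{t=1}^{n+p-1}\underline y[t]\,\underline y^{\mathrm T}[t].
$$

Thus $w^{\mathrm T}Tw=\|w*y\|^2$ is the output energy of the filter $w$ run on the whole signal. Call $w$ *admissible* if

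$$
w^{\mathrm T}Tw\le nA_x^2, \tag{2}
$$

that is, if this energy is at most the largest possible energy of $x^n$. Constraining outputs instead of weights is customary in scale-invariant learning; see, e.g., [8]. Call $y^n$ *terminated* if its last $p-1$ samples are zero. We consider two min-max values of Eq. (1):

- $V_n$, for admissible filters and all bounded sequences;
- $U_n$, for $\mathcal W=\mathbb R^p$ and all bounded sequences with $y^n$ terminated.

**Theorem 1:** *For all $n,p,J$ and every partition, with $K=n+p$,*

$$
\frac{V_n}{A_x^2}\le Jp\Big(1+\ln\Big(1+\frac{4n}{Jp}\Big)\Big)+2\Big\lceil\frac p2\Big\rceil\ln K+2(p+1)\ln\big(9p\log_2(2K)\big)+2. \tag{3}
$$

The regressor will guess $T$ within a constant factor in every direction. We first count the guesses needed.

### 2.1. Covering the Autocorrelation Matrices

Put $\sigma=(2K)^{-2(p-1)}$ and $\beta=\sqrt\sigma/K^2$.

**Lemma 1:** *(a) $T\succeq\sigma\|y\|^2I_p$.*

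*(b) There is a set $\mathcal F$ of positive definite matrices, depending only on $n$ and $p$, with*

$$
|\mathcal F|\le K^m\big(9p\log_2(2K)\big)^{p+1}
$$

*and the following property. If $y\ne0$ and $\beta\le g/\|y\|\le2K$, then some $F\in\mathcal F$ satisfies $T/4\preceq g^2F\preceq T$.*

*Proof.* (a) Identify polynomials with their coefficient vectors. Let $\deg f<K$, $\zeta\in\mathbb C$ and $q=(z-\zeta)f$. We claim that

$$
\max(1,|\zeta|)\,\|f\|\le K\|q\|.
$$

If $|\zeta|\ge1$, then $f$ is the truncation to degrees below $K$ of $-\zeta^{-1}q\sum_{k<K}(z/\zeta)^k$, which proves the claim. If $|\zeta|<1$, reverse the coefficients and multiply by $\sum_{k<K}(\zeta z)^k$ instead.

Now factor $w\ne0$ as $a\prod_r(z-\zeta_r)$, with at most $p-1$ factors. Applying the claim once per factor, and using $\|w\|\le|a|\prod_r(1+|\zeta_r|)$, gives $\|w*y\|\ge(2K)^{-(p-1)}\|w\|\,\|y\|$.

(b) For $0\le k\le K$, let $C_k$ have $(a,b)$ entry $\cos((a-b)\pi k/K)$. It is positive semidefinite with trace $p$. Parseval's identity for the $2K$-point Fourier transform shows that $T/\|y\|^2$ is a convex combination of $C_0,\dots,C_K$. By the Chebyshev identities, $C_k$ is an injective affine image of $(c_k,c_k^2,\dots,c_k^{p-1})$, where $c_k=\cos(\pi k/K)$.

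For $p\ge3$, the convex hull is therefore a cyclic polytope of dimension $p-1$. Gale's evenness condition [9, Theorem 0.7] states that each facet has $p-1$ vertices, and that an even number of its indices lie between any two indices outside it. So a facet consists of at most $m$ adjacent pairs, possibly together with $0$ and $K$. Following the ray from $C_0$ through $T/\|y\|^2$ until it leaves the polytope, we obtain

$$
T=\sum_{k\in S}b_kC_k,\qquad S=\{0,K\}\cup\bigcup_{r=1}^m\{k_r,k_r+1\},
$$

with $b_k\ge0$ and $\sum_k b_k=\|y\|^2$. For $p\le2$ the hull is a point or a segment, and the same holds with $S=\{0,K\}$. There are at most $K^m$ such sets $S$, each of size at most $p+1$.

Delete the terms with $b_k<\sigma\|y\|^2/(2p(p+1))$. By (a), their sum is at most $T/2$. Round each remaining $b_k$ down to the form $g^22^e$ with $e\in\mathbb Z$. The resulting matrix $g^2F$ lies between $T/4$ and $T$. Moreover,

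$$
(2K)^{-2p-2}\le\frac{\sigma}{4p(p+1)(2K)^2}\le2^e\le\beta^{-2}\le(2K)^{2p+2}.
$$

Each coefficient of $F$ thus has at most $9p\log_2(2K)$ possible values, including zero. Let $\mathcal F$ consist of the positive definite matrices of this form. ∎

Nets of frequencies were used for Toeplitz covariance estimation in [10]. Counting by faces is related to the theorem of Vernicos and Walsh [11] that the flags of a polytope govern volume growth in its Hilbert metric.

### 2.2. Proof of the Theorem

We use two known results for outcomes in $[-1,1]$. First, for $\Lambda\succ0$ and any vectors $u_t$, the regressor

$$
\tilde x[t]=u_t^{\mathrm T}\Big(\Lambda+\sum_{k\le t}u_ku_k^{\mathrm T}\Big)^{-1}\sum_{k<t}x[k]u_k
$$

has regret against each $w$ at most

$$
w^{\mathrm T}\Lambda w+\ln\det\Big(I_p+\Lambda^{-1}\sum_tu_tu_t^{\mathrm T}\Big). \tag{4}
$$

This is the bound of [3, 4] after a linear change of variables. Second, given experts with values in $[-1,1]$ and prior weights $\pi_e$, Vovk's aggregating algorithm has regret at most $2\ln(1/\pi_e)$ against expert $e$ [3].

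Define one expert for each $\tau\in\{1,\dots,n\}$ and $F\in\mathcal F$. It outputs zero before time $\tau$, and forever if $y[\tau]=0$. Otherwise it sets $g=|y[\tau]|$ and, from time $\tau$ on, runs the regressor above separately in each region with $\Lambda=(p/n)g^2F$. Its outputs are clipped to $[-1,1]$, which cannot increase its loss.

If $y=0$, every expert has zero regret. Otherwise let $\tau$ be the first time at which $|y[\tau]|\ge\beta\|y\|$. Such a time exists because $\beta\le n^{-1/2}$. Choose $F$ by Lemma 1(b). For $t<\tau$ and admissible $w$, Lemma 1(a) gives

$$
|w^{\mathrm T}\underline y[t]|\le\|w\|\sqrt p\,\beta\|y\|\le\sqrt{pn}/K^2\le1/n.
$$

These rounds contribute at most $2$ to the expert's regret.

For the remaining rounds, let $G_j$ be the sum of $\underline y[t]\underline y^{\mathrm T}[t]$ over region $j$. We have $w_j^{\mathrm T}\Lambda w_j\le p$ and $\sum_jG_j\preceq T\preceq(4n/p)\Lambda$. The $Jp$ eigenvalues of the matrices $\Lambda^{-1}G_j$ therefore sum to at most $4n$. By Eq. (4) and concavity, the expert's regret is at most

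$$
Jp\Big(1+\ln\Big(1+\frac{4n}{Jp}\Big)\Big)+2. \tag{5}
$$

Aggregation with uniform weights adds $2\ln(n|\mathcal F|)$, which proves Theorem 1. ∎

If $T$ were announced in advance, the choice $\Lambda=(p/n)T$, as in [6], would give regret at most $Jp\ln n+O(1)$. A larger leading constant therefore cannot be proved with a fixed observation sequence, such as the one in [1].

## 3. LOWER BOUND ON THE REGRET FOR A SINGLE REGION

We now show that the cost of guessing $T$ is unavoidable.

**Theorem 2:** *Let $J=1$ and fix $p\ge1$. For terminated observation sequences and unrestricted weights,*

$$
\frac{U_n}{A_x^2}=\Big(p+2\Big\lceil\frac p2\Big\rceil\Big)\ln n+O(\ln\ln n). \tag{6}
$$

*The same formula holds for $V_n$.*

For $p=1,2,3,4,5$, the constants are $3,4,7,8,11$. The effect resembles the extra description length of a frequency in trigonometric regression [12]. Here, however, the model is linear in all of its parameters.

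### 3.1. Proof of the Theorem

If $y^n$ is terminated, then $T=\sum_{t\le n}\underline y[t]\underline y^{\mathrm T}[t]$. The output of the least squares filter is an orthogonal projection of $x^n$, so that filter is admissible. Hence $U_n\le V_n$ for $J=1$, and Theorem 1 gives both upper bounds.

We prove the lower bound for $J$ regions, for use in Section 4. For $\omega\in\mathbb R^m$ and $\alpha\in\mathbb C^m$, let

$$
u(\omega,\alpha)=\Big[\operatorname{Re}\sum_{r=1}^m\alpha_re^{-\mathrm ik\omega_r}\Big]_{k=0}^{p-1}.
$$

For $m\ge1$, call the partition *reachable* if there are $0<\omega_1^\circ<\dots<\omega_m^\circ<\pi$ such that the interior of every region contains a point $u(\omega^\circ,\alpha)$ with $\sum_r|\alpha_r|<1$. For $m=0$, call it reachable if every region has nonempty interior. Call it *scale invariant* if $\frac14\mathcal R_j\subseteq\mathcal R_j$ for all $j$.

**Proposition 1:** *Let the partition be reachable. Put $\chi=1$ if it is scale invariant and $\chi=0$ otherwise. For every sequential regressor there are bounded sequences, with $y^n$ terminated, on which its regret against admissible filters is at least*

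$$
A_x^2\big[(Jp+2m+2\chi)\ln n-O(\ln\ln n)\big].
$$

A single region is reachable and scale invariant, so Proposition 1 completes the proof of Theorem 2. The rest of this section proves the proposition.

### 3.2. Loss of the Sequential Regressor

We use the redundancy–capacity argument of universal coding (see [13]), adapted to squared loss.

Let $\theta$ be uniform on a set of size $M$, and let it determine filters $w_1,\dots,w_J$. Suppose that $y[t]$ is a function of $x^{t-1}$ alone, and that $y^n$ is always bounded and terminated. Given $\theta$ and the past, draw $x[t]\in\{-1,1\}$ with mean $\mu_t$, where $\mu_t$ is $w_{s[t]}^{\mathrm T}\underline y[t]$ clipped to $[-\eta,\eta]$ and $\eta<1$.

**Lemma 2:** *Suppose that, with probability at least $1-1/n$, a fixed decoder recovers $\theta$ from $x^n$ and $|w_j^{\mathrm T}\underline y[t]|\le\eta$ for all $j,t$. Then every sequential regressor has expected regret against admissible filters at least*

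$$
2(1-\eta^2)\big((1-1/n)\ln M-\ln2\big)-1. \tag{7}
$$

*Proof.* On the stated event, the filters are admissible and have loss $\sum_t(x[t]-\mu_t)^2$. Off this event, the zero filters have loss $n$. The expected regret is therefore at least

$$
\sum_t\mathrm E(\tilde x[t]-\mu_t)^2-1\ \ge\ \sum_t\mathrm E\operatorname{Var}(\mu_t\mid x^{t-1})-1.
$$

Let $D(a\|b)$ be the divergence between laws on $\{-1,1\}$ with means $a,b\in[-\eta,\eta]$. Its second derivative in $a$ is $1/(1-a^2)$, so $D(a\|b)\le(a-b)^2/(2(1-\eta^2))$. By the chain rule,

$$
I(\theta;x^n)=\sum_t\mathrm E\,D\big(\mu_t\,\big\|\,\mathrm E[\mu_t\mid x^{t-1}]\big)\le\frac{\sum_t\mathrm E\operatorname{Var}(\mu_t\mid x^{t-1})}{2(1-\eta^2)}.
$$

Fano's inequality gives $I(\theta;x^n)\ge(1-1/n)\ln M-\ln2$. ∎

It remains to construct many sets of filters that can be told apart while all their outputs stay small.

### 3.3. Choice of the Batch Regressor

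Take $n$ large and set

$$
\ell=\ln n,\qquad\eta=\ell^{-1/2},\qquad L=\lfloor n/\ell^2\rfloor,\qquad
\Delta=\begin{cases}\ell/L,&m\ge1,\\1,&m=0.\end{cases}
$$

If $m\ge1$, reachability and continuity provide a number $a<1$, Euclidean balls $B_j\subset\{\alpha:\sum_r|\alpha_r|\le a\}$, and disjoint closed intervals $\Omega_r\subset(0,\pi)$ around $\omega_r^\circ$. They are independent of $n$ and can be chosen so that

$$
u(\omega,\alpha)+e\in\mathcal R_j\quad\text{whenever }\alpha\in B_j,\ \ \omega\in\textstyle\prod_r\Omega_r,\ \ \|e\|_\infty\le\Delta. \tag{8}
$$

Write $\hat f(\nu)=\sum_{k=0}^{p-1}f_ke^{-\mathrm ik\nu}$ for the frequency response of a filter $f$. The parameter $\theta=(\lambda,\omega,v_1,\dots,v_J)$ has three parts.

*Scale.* If $\chi=1$, then $\lambda\in\{4^{-k}:0\le k<\lfloor n/\ell^5\rfloor\}$. Otherwise $\lambda=1$.

*Frequencies.* Each $\omega_r$ lies on a grid of spacing $\Delta$ in $\Omega_r$. Since $2m\le p-1$, we may define $h\in\mathbb R^p$ as the coefficient vector of the notch filter

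$$
\frac1{\ell\Delta}\prod_{r=1}^m(1-2z\cos\omega_r+z^2).
$$

*Perturbations.* Define the positive definite quadratic form

$$
Q(v)=\Delta^2\|v\|^2+\sum_{r=1}^m|\hat v(\omega_r)|^2.
$$

In $Q$-orthonormal coordinates, let $\mathcal V_\omega=(\ell/\sqrt L)\{0,\dots,N-1\}^p$, where $N=\lfloor\sqrt{L/p}/\ell^3\rfloor$. Each $v_j$ lies in $\mathcal V_\omega$. Distinct $v,v'\in\mathcal V_\omega$ satisfy

$$
Q(v)\le\ell^{-4},\qquad Q(v-v')\ge\ell^2/L. \tag{9}
$$

The filters are $w_j=(h+v_j)/\lambda$. Counting the choices gives

$$
\ln M=(\chi+m+Jp/2)\ln n-O(\ln\ln n). \tag{10}
$$

We will use repeatedly that

$$
\Delta\|h\|=O(1/\ell),\qquad\Delta\|v_j\|\le\ell^{-2},\qquad|\hat v_j(\omega_r)|\le\ell^{-2}. \tag{11}
$$

### 3.4. Construction of the Observation Sequence

The observations consist of blocks, each ending in at least $p-1$ zeros and chosen from earlier outcomes. We fix $\theta$ and analyze each block given that all earlier decisions were correct. In that case all filter outputs will be $O(1/\ell)$, and hence below $\eta$. The outcomes within the block are then conditionally independent, with unclipped means.

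**Step 1: finding the scale.** Skip this step if $\chi=0$. Try the possible scales $\lambda'$ in increasing order. For each, send $\lceil\ell^4\rceil$ impulses of height $\lambda'\Delta$, each followed by $p-1$ zeros. Accept the first $\lambda'$ for which the average outcome at the impulse times exceeds $1/(2\ell)$.

While $\lambda'\le\lambda$, all outputs are $O(1/\ell)$ by Eq. (11). The mean outcome at an impulse time is

$$
(\lambda'/\lambda)\big(\ell^{-1}+O(\ell^{-2})\big),
$$

where $\lambda'/\lambda$ is either $1$ or at most $1/4$. By Hoeffding's inequality, each decision is wrong with probability at most $e^{-c\ell^2}$.

All later blocks are multiplied by the accepted scale. This cancels the factor $1/\lambda$ in $w_j$ and, by scale invariance, preserves the states. We may therefore take $\lambda=1$ from now on.

The later blocks use local time $1\le t\le3L+p$ and the envelope

$$
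\varphi[t]=\max\{0,\min\{1,\ t/L,\ 3-t/L\}\}.
$$

For $t\in\mathcal P=\{L+p,\dots,2L\}$, the envelope equals one on the whole window. Since $\varphi$ is $1/L$-Lipschitz, the response of $w_j$ to $\varphi[t]\operatorname{Re}(be^{\mathrm i\nu t})$ with $|b|\le1$ is

$$
\varphi[t]\operatorname{Re}\big(b\,\hat w_j(\nu)e^{\mathrm i\nu t}\big)+O(\|w_j\|/L). \tag{12}
$$

For $m\ge1$, the error term is $O(\ell^{-2})$ by Eq. (11).

**Step 2: finding the frequencies.** For each $r=1,\dots,m$, maintain a closed interval containing $\omega_r$, starting from $\Omega_r$. While its length $d$ is at least $\Delta$, let $\nu$ be its midpoint and send

$$
y[t]=(\Delta/d)\,\varphi[t]\cos\nu t.
$$

The amplitude thus grows as the notch is located more precisely.

We have $\hat h(\nu)=(\ell\Delta)^{-1}e^{-\mathrm im\nu}\Pi(\nu)$, where $\Pi(\nu)=\prod_k(2\cos\nu-2\cos\omega_k)$. On $\Omega_r$, the function $(-1)^{r-1}\Pi(\nu)$ equals $\omega_r-\nu$ times a factor lying between two positive constants. Also, by Eq. (11),

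$$
|\hat v_j(\nu)|\le\ell^{-2}+O(d\|v_j\|)=O\big(d/(\ell^2\Delta)\big).
$$

By Eq. (12), the output of every $w_j$ is

$$
\varphi[t]\,\frac{\Pi(\nu)}{\ell d}\cos\big(\nu(t-m)\big)+O(\ell^{-2})=O(1/\ell).
$$

Compute

$$
Z=\frac{(-1)^{r-1}}{|\mathcal P|}\sum_{t\in\mathcal P}x[t]\cos\big(\nu(t-m)\big).
$$

If $Z>0$, keep the right three quarters of the interval. Otherwise keep the left three quarters.

Either choice retains $\omega_r$ when $|\omega_r-\nu|\le d/4$, so suppose $|\omega_r-\nu|>d/4$. The average of $\cos^2(\nu(t-m))$ over $\mathcal P$ is $1/2+O(1/L)$, because $\nu$ is bounded away from $0$ and $\pi$. Hence $\mathrm EZ$ has the sign of $\omega_r-\nu$ and magnitude at least $c/\ell$. The probability of losing $\omega_r$ is at most $e^{-cL/\ell^2}\le e^{-c\ell^2}$.

After $O(\ell)$ blocks we have $d<\Delta$, and $\omega_r$ is the only grid point left.

**Step 3: finding the perturbations.** We claim that there are at most $Jp^2+1$ blocks, depending only on $\omega$, with amplitude at most one and outputs $O(1/\ell)$, over which

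$$
\sum_{t:\,s[t]=j}\big(v^{\mathrm T}\underline y[t]\big)^2\ge cL\,Q(v)\qquad\text{for all }j\text{ and all }v\in\mathbb R^p. \tag{13}
$$

We first obtain Eq. (13) in expectation for one random block. For $m\ge1$, take

$$
y[t]=\varphi[t]\Big(\operatorname{Re}\sum_r\alpha_re^{\mathrm i\omega_rt}+\Delta\xi[t]\Big),
$$

where $\alpha$ is uniform on $\{\sum_r|\alpha_r|\le a\}$ and the $\xi[t]$ are independent fair signs. The amplitude is at most $a+\Delta\le1$. Since $\hat h(\omega_r)=0$, Eqs. (11) and (12) show that every realization gives outputs $O(1/\ell)$.

For $t\in\mathcal P$, the window is $u(\omega,\alpha')+\Delta\underline\xi[t]$, where $\alpha'=(\alpha_re^{\mathrm i\omega_rt})_r$ has the same law as $\alpha$. Using Eq. (8) and averaging over the signs,

$$
\mathrm E\Big[\mathbf 1_{\{s[t]=j\}}\big(v^{\mathrm T}\underline y[t]\big)^2\Big]
\ge\mathrm E\Big[\mathbf 1_{\{\alpha\in B_j\}}\Big(\big(\operatorname{Re}\textstyle\sum_r\alpha_r\hat v(\omega_r)\big)^2+\Delta^2\|v\|^2\Big)\Big]\ge c\,Q(v).
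$$

The last inequality holds because the uniform law on $B_j$ has covariance equal to a positive multiple of the identity.

For $m=0$, take $y[t]=\varphi[t]\xi[t]$ with $\xi[t]$ independent and uniform on $[-1,1]$. The outputs are $O(1/\ell)$ by Eq. (11). The same lower bound holds because $Q(v)=\|v\|^2$ and every region contains a ball.

The $J$ regional Gram matrices of the random block form a bounded random vector in $\mathbb R^{Jp^2}$. Its mean lies in the convex hull of its possible values. By Carathéodory's theorem, the mean is a convex combination of at most $Jp^2+1$ realizations. The matrices are positive semidefinite, so the sum of these realizations dominates the mean. This proves the claim.

Send these blocks, and estimate each $v_j$ by least squares over $\mathcal V_\omega$, using the times in state $j$. For a competitor $v'\ne v_j$, put $d_t=(v'-v_j)^{\mathrm T}\underline y[t]$. By Eqs. (9) and (13), $\sum d_t^2\ge c\ell^2$. The competitor fits at least as well as $v_j$ only if

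$$
\sum d_t(x[t]-\mu_t)\ge\tfrac12\sum d_t^2.
$$

By Hoeffding's inequality, this has probability at most $\exp(-\frac18\sum d_t^2)\le e^{-c\ell^2}$.

**Completing the proof.** Send zeros after Step 3. Do the same if Step 1 accepts no scale or Step 2 ends without a grid point. Whatever the outcomes, the blocks have amplitude at most one and total length $O(n/\ell)$. Thus $y^n$ is always bounded and terminated.

There are polynomially many decisions and competitors, so the probability of any error is at most $n^{O(1)}e^{-c\ell^2}\le1/n$. Lemma 2 applies. Since $\eta^2\ln M=O(1)$, the expected regret is at least $2\ln M-O(1)$, and Eq. (10) proves Proposition 1. ∎

## 4. LOWER BOUND ON THE REGRET FOR SEVERAL REGIONS

Let $J\ge2$. We call the partition *concentric* if there are a norm $\|\cdot\|_*$ and radii $0<\rho_1<\dots<\rho_{J-1}$ such that

- $\mathcal R_1=\{\|u\|_*\le\rho_1\}$;
- $\mathcal R_j=\{\rho_{j-1}<\|u\|_*\le\rho_j\}$ for $1<j<J$;
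- the closed ball of radius $\rho_{J-1}$ lies in the open cube, and $\mathcal R_J$ is the rest of the cube.

For $p\ge2$, a *sector partition* assigns the state according to which of $J$ sectors of positive angle about the origin contains $(y[t],y[t-1])$. The origin is assigned to one fixed sector.

**Theorem 3:** *Fix $p$ and $J\ge2$. For a concentric partition, the min-max regret against admissible filters satisfies*

$$
\frac{V_n}{A_x^2}=\Big(\max\{Jp,\ p+2\}+2\Big\lfloor\frac{p-1}2\Big\rfloor\Big)\ln n+O(\ln\ln n). \tag{14}
$$

*For $p\ge2$ and a sector partition,*

$$
\frac{V_n}{A_x^2}=\Big(Jp+2\Big\lceil\frac p2\Big\rceil\Big)\ln n+O(\ln\ln n), \tag{15}
$$

*and no partition into $J$ regions has a larger leading constant.*

For $p\ge3$, Eq. (14) raises the constant $Jp$ of [1], although the batch regressor here is more restricted.

*Proof.* A sector partition is scale invariant, and its regions have nonempty interior. If $m\ge1$, take $\alpha=(\alpha_1,0,\dots,0)$. The first two coordinates of $u(\omega^\circ,\alpha)$ are an invertible real linear function of $\alpha_1$, since $\sin\omega_1^\circ\ne0$. Small values of $\alpha_1$ therefore reach the interior of every region. Proposition 1 and Theorem 1 give Eq. (15) and the final assertion.

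Concentric regions also have nonempty interior. If $m\ge1$, take $\alpha=(b,0,\dots,0)$. As $b$ runs from $0$ to $1$, the point $u(\omega^\circ,\alpha)$ moves along a segment from the origin to the boundary of the cube. For $b<1$ it passes through the interior of every region, so the partition is reachable. Proposition 1 gives the constant $Jp+2m$. The batch regressor may also use one filter in all regions, so Theorem 2 gives the constant $p+2+2m$. This proves the lower bound in Eq. (14).

For the upper bound, give half of the prior weight, uniformly, to the experts of Section 2.2. Give the other half to $|\mathcal F|$ further experts, which start at time $1$ and use $g=1$. There are two cases.

If every window lies in $\mathcal R_1$, then Eq. (5) holds with $J=1$ for an expert of the first family. Aggregation adds $2\ln(2n|\mathcal F|)$, for a total of $(p+2+2m)\ln n+O(\ln\ln n)$.

Otherwise $c\le\|y\|\le\sqrt n$, so Lemma 1(b) applies with $g=1$ for large $n$. Then Eq. (5) holds for an expert of the second family. Aggregation adds $2\ln(2|\mathcal F|)$, for a total of $(Jp+2m)\ln n+O(\ln\ln n)$. ∎

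## 5. AN EXAMPLE WITH LINEAR REGRET

Neither the termination in Theorem 2 nor the energy constraint in Theorem 3 can simply be dropped. The following example carries the linear regret found in [7] over to windows of a single signal.

**Proposition 2:** *Let $n>p\ge2$. For $\mathcal W=\mathbb R^p$, all bounded sequences and any partition, the min-max value of Eq. (1) is $nA_x^2$. For a concentric partition with $J\ge2$, moreover, $U_n\ge(n-p)A_x^2$.*

*Proof.* Let $n'\le n$, let $x[1],\dots,x[n']$ be independent fair signs, and take $B>n+1$. Set $z[1]=1$ and $r_1=B$, and for $2\le t\le n'$ set

$$
z[t]=r_{t-1}z[t-1],\qquad r_t=r_{t-1}-\frac{x[1]x[t]}{z[t-1]}.
$$

By induction, $|r_t-B|\le t-1$ and $1\le z[t]\le(B+n)^n$. Put $y[t]=\kappa z[t]$ for a small deterministic $\kappa>0$. Since $y[t]$ depends only on $x^{t-1}$, every sequential regressor has expected loss at least $n'$.

The filter $\kappa^{-1}x[1]\,[1,-r_{n'},0,\dots,0]^{\mathrm T}$ outputs $x[1]$ at time $1$. At time $t\ge2$ it outputs

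$$
\sum_{k=t}^{n'}x[k]\frac{z[t-1]}{z[k-1]},
$$

which is within $n/(B-n)$ of $x[t]$. Its loss therefore tends to zero as $B\to\infty$.

For the first claim, take $n'=n$ and use this filter in every region. The regressor $\tilde x=0$ gives the matching upper bound.

For the second, take $n'=n-p$ and choose $\kappa$ so that the first $n'$ windows lie in $\mathcal R_1$. Append the observations $1,0,\dots,0$, with zero outcomes. These last $p$ windows lie in $\mathcal R_J$, where the zero filter has no loss, and $y^n$ is terminated. ∎

## 6. CONCLUSIONS

When filters are limited by their output energy, the min-max regret depends on more than the number of weights. For the partitions treated here, each of $\lfloor(p-1)/2\rfloor$ notch frequencies adds $2A_x^2\ln n$. For one region and for sectors, the unknown scale adds the same amount again. These costs are paid once for all regions, because the regions share one autocorrelation matrix.

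The matching regressor combines $n^{\lceil p/2\rceil+o(1)}$ experts, so it runs in polynomial time only for fixed $p$. A more efficient regressor, and the coefficient of the $\ln\ln n$ term, remain open.
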